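# Median-of-Mean Estimation of the Intrinsic Moment Norm without Truncation: Random Rates and the Threshold 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Median-of-Mean (MoM) estimator of the sub-Gaussian intrinsic moment norm maximizes normalized even moments up to a cut-off order. Its known guarantees need the cut-off to reach an unknown maximizing order. We determine what happens when the cut-off is removed. For $n$ Gaussian observations and a fixed number $K$ of blocks, the error is a negative power of $n$ with a *random* exponent, determined by the last zero of a median of Poisson zeta functions. For $K=n^\theta$ we compute the exponent, and the root-$n$ rate holds exactly when $K$ is of order $\sqrt n$. Over all sub-Gaussian laws, the worst relative overshoot of the median is $(0.183\ldots+o(1))/\log(n/K)$. This term disappears when the median is replaced by a quantile of level below $1/e$. The lower quartile tolerates outliers and, on clean data, attains the minimax rate up to a factor $\sqrt{\log\log n}$ without knowing the maximizing order.

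**Keywords:** Median-of-Mean; intrinsic moment norm; Poisson zeta function; concentration inequality; contaminated data

**MSC:** 62G05; 62G35; 60F05

## 1. Introduction

A sub-Gaussian confidence interval can be computed only after its scale parameter has been estimated. This parameter depends on moments of all orders, and high empirical moments are unstable even when the data contain no outliers.

The Median-of-Mean (MoM) method of Ref. [1] stabilizes an average by taking the median over $K$ blocks. For a single mean with a finite third moment, Ref. [2] showed that it keeps the root-$n$ rate for every $K=O(\sqrt n)$. The limit on $K$ comes from the bias caused by skewness.

A convenient scale parameter is the intrinsic moment norm, which compares each even moment with the Gaussian one (see Ref. [3]). Ref. [4] introduced its MoM estimator; Ref. [5] studied the concentration of that estimator through binomial tails; Ref. [6] estimated the related variance proxy and pointed out the instability of the unrestricted plug-in estimator. In Refs. [4,5], only the orders $k\le\kappa_n$ are used. The guarantees presuppose that the norm is attained in this range (see Equation (7) of Ref. [5]), and their width is governed by the worst retained order. The right range is unknown, and it need not exist: for a mixture of $N(0,1)$ and an atom at zero, the norm is not attained. We therefore ask whether the cut-off is needed, or whether the median controls the high orders by itself.

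For a single order growing like $\log n$, power sums have Gaussian and stable regimes (see Refs. [7,8]), and Ref. [9] obtained the Poisson zeta function as a functional limit in the random energy model. Our problem depends on all orders at once, and on the *sign* of each fluctuation. To our knowledge, neither the rates of the untruncated estimator nor the minimax rate for the norm have been determined before.

We first find the exact worst-case overshoot, with a transition at the quantile level $1/e$ (see Section 2). For Gaussian data, we then obtain a random exponent when $K$ is fixed (see Section 3.1) and the deterministic exponents when $K$ grows (see Section 3.2). In the latter case the skewness bias takes the place of the cut-off. Finally, Section 4 gives a finite-sample inequality with outliers and a minimax lower bound.

## 2. Untruncated Median-of-Mean Estimator without Outliers

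Let $X_1,\dots,X_n$ be i.i.d. copies of $X$, divided into blocks $B_1,\dots,B_K$ of size $B\ge2$, so that $n=KB$. Put $\ell=\log B$. The letters $c,C$ denote positive absolute constants unless a dependence is shown. Write
$$m_k=(2k-1)!!,\qquad \gamma(x)=1-x+x\log x .$$
The function $\gamma$ decreases on $(0,1]$, vanishes at $1$, and then increases. Stirling's formula gives numbers $c_k\in[1.3,\sqrt2]$ such that, for $t>0$,
$$m_k=c_k\Big(\frac{2k}{e}\Big)^k,\qquad \frac{t^k}{m_k}=\frac1{c_k}\exp\Big\{\frac t2\Big(1-\gamma\Big(\frac{2k}{t}\Big)\Big)\Big\}.\tag{1}$$

**Definition 1** (see Refs. [3,4])**.** *The intrinsic moment norm is $\|X\|_G=\sup_{k\ge1}a_k$, where $a_k=(\mathbb EX^{2k}/m_k)^{1/(2k)}$.*

Let $\mathcal P$ be the set of laws with $0<\|X\|_G<\infty$. Let $\mathcal P_\kappa\subset\mathcal P$ consist of the laws for which the supremum is attained at some $k\le\kappa$. Only $X^2$ matters, so all examples below can be taken symmetric.

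**Definition 2.** *For $q\in(0,1)$, let $Q_k$ be the $\lceil qK\rceil$-th smallest of the numbers*
$$R_{s,k}=\frac1{Bm_k}\sum_{i\in B_s}X_i^{2k},\qquad s=1,\dots,K.$$
*The untruncated estimator is $T_q=\sup_{k\ge1}Q_k^{1/(2k)}$.*

Thus $T_{1/2}$ is the estimator of Refs. [4,5] with $\kappa_n=\infty$, using the lower median for even $K$. It can be computed in finitely many steps, because $Q_k^{1/(2k)}\le\max_i|X_i|\sqrt{e/(2k)}$. We write $Y_k=X^{2k}/m_k$ and $R_k=R_{1,k}$.

**Theorem 1.** *Let $B\to\infty$ and $K/\log\log B\to\infty$.*

*(i) If $q<1/e$, then*
$$\sup_{\mathcal P}\mathbb P\Big(\frac{T_q}{\|X\|_G}>1+\frac1{2B}\Big)\to0.$$

*(ii) If $q>1/e$, put $\Lambda_q=-\frac12\log\log(1/q)>0$. For every $\varepsilon>0$,*
$$\sup_{\mathcal P}\mathbb P\Big(\frac{T_q}{\|X\|_G}>1+\frac{\Lambda_q+\varepsilon}{\log B}\Big)\to0,\qquad 
\sup_{\mathcal P_1}\mathbb P\Big(\frac{T_q}{\|X\|_G}>1+\frac{\Lambda_q-\varepsilon}{\log B}\Big)\to1 .$$

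For the median, $\Lambda_{1/2}=0.183\ldots$, and the worst case already occurs among laws whose norm equals their standard deviation.

The proof uses three lemmas. The first is the sharp form of an inequality of Feige [10], who used it to keep an estimate of a nonnegative mean from overshooting. It comes from two recent preprints and is not used in Section 3.

**Lemma 1** (Ref. [11]; also a case of Samuels' conjecture, proved in Ref. [12])**.** *If $V_1,\dots,V_B$ are independent and nonnegative, $\mathbb EV_i\le1$, and $\delta\ge1$, then*
$$\mathbb P\Big(\sum_iV_i<B+\delta\Big)\ge\Big(1-\frac1{B+\delta}\Big)^B\ge\frac1e .$$

**Lemma 2.** *Let $\|X\|_G=1$.*

*(a) $\mathbb EY_k^p\le4p^{kp}$ for $p\ge1$, and $\mathbb EY_k^2\le4^k$.*

*(b) For $b\in[1/2,1)$, $\mathbb E\max_{k\le b\ell}|R_k-\mathbb ER_k|\le16\,\ell B^{-\gamma(b)}$.*

*(c) $\mathbb P(R_k>1\text{ for some }k\ge11\lceil\ell\rceil)\le1/B$.*

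**Proof.** (a) Put $r=kp$ and $j=\lceil r\rceil$. By (1),
$$\mathbb E|X|^{2r}\le m_j^{r/j}\le\sqrt2\,\big(2(r+1)/e\big)^r\le4(2r/e)^r .$$
Divide by $m_k^p\ge(2k/e)^r$. Also, $m_{2k}/m_k^2=4^kc_{2k}/c_k^2\le4^k$.

(b) Take $p=1/b\in(1,2]$. The von Bahr–Esseen inequality (see Ref. [13]) gives $\mathbb E|R_k-\mathbb ER_k|^p\le2B^{1-p}\mathbb E|Y_k-\mathbb EY_k|^p$. Hence, for $k\le b\ell$,
$$\mathbb E|R_k-\mathbb ER_k|\le16B^{b-1}b^{-k}\le16B^{-\gamma(b)}.$$
Sum over $k$.

(c) Put $j=\lceil\ell\rceil$. The event forces $X_i^2>2k/e\ge e^2j$ for some $i\in B_1$. Since $m_j\le j^j$, Markov's inequality bounds its probability by $Be^{-2j}\le1/B$. □

**Lemma 3.** *Let $I$ be any set of orders, let $z_k$ be thresholds, and let $\Delta>0$. If $\mathbb P(R_k>z_k\text{ for some }k\in I)\le1-q-\Delta$, then*
$$\mathbb P(Q_k>z_k\text{ for some }k\in I)\le e^{-2K\Delta^2}.$$

**Proof.** The second event forces the first to occur in more than $(1-q)K$ blocks. Apply Hoeffding's bound for the binomial tail. □

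**Proof of Theorem 1.** For the upper bounds, scale so that $\|X\|_G=1$.

(i) Apply Lemma 3 with $z_k=1+1/B$ and $\Delta=1/e-q$. Lemma 1 verifies its hypothesis for each single order $k<11\lceil\ell\rceil$, and Lemma 2(c) does so for all remaining orders together. Thus $T_q\le\sqrt{1+1/B}$ outside an event of probability at most $11\lceil\ell\rceil e^{-2K\Delta^2}\to0$.

(ii) Fix $y>1/\log(1/q)>1$ and $b\in(1/2,1)$. Apply Lemma 3 to three kinds of sets:

- the set $\{k\le b\ell\}$, with threshold $1+\ell^{-2}$, using Lemma 2(b);
- each single order in $(b\ell,11\lceil\ell\rceil)$, with threshold $y$, using $\mathbb P(R_k<y)\ge(1-1/(yB))^B\to e^{-1/y}>q$;
- the set $\{k\ge11\lceil\ell\rceil\}$, with threshold $1$, using Lemma 2(c).

With probability tending to one uniformly over $\mathcal P$, we get $T_q\le\max\{1+\ell^{-2},y^{1/(2b\ell)}\}$. Taking $b$ near $1$ and $y$ near $1/\log(1/q)$ proves the first limit.

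For the second, fix $\log(1/q)<\lambda<\alpha<1$ and choose $t$ with $\max_kt^k/m_k=\alpha B/\lambda$. By (1), $t=2\ell+O(1)$, the maximum is attained at some $k_0\sim\ell$, and $\max_{k\le\ell/2}t^k/m_k=o(B)$.

Let $X^2=t$ with probability $\lambda/B$, and $X^2=1$ otherwise. Then $\mathbb EY_k\le1/3+o(1)$ for $2\le k\le\ell/2$, and $\mathbb EY_k\le\alpha+o(1)$ for $k>\ell/2$. Also, $1\le\mathbb EY_1\le1+O(\ell/B)$. So, for large $B$, the law lies in $\mathcal P_1$ and has norm $1+O(\ell/B)$.

A block misses the value $t$ with probability tending to $e^{-\lambda}<q$, and every other block has $R_{s,k_0}\ge\alpha/\lambda$. Therefore $T_q\ge(\alpha/\lambda)^{1/(2k_0)}$ with probability tending to one. Take $\alpha$ near $1$ and $\lambda$ near $\log(1/q)$. □

**Remark 1.** *For each fixed $k$, $Q_k^{1/(2k)}\to a_k$ in probability. Hence, under the conditions of Theorem 1, $T_{1/2}$ is consistent for every law in $\mathcal P$, whether or not its norm is attained.*

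## 3. Applications to Gaussian Samples

In this section $X\sim N(0,1)$. Then $a_k=1$ for every $k$, so all orders compete for the supremum.

### 3.1. Random Exponent for a Fixed Number of Blocks

Let $N$ be a unit-rate Poisson process with points $\Gamma_1<\Gamma_2<\cdots$. For $1/2<\beta<1$, the Poisson zeta function (see Ref. [9]) is
$$\zeta(\beta)=\beta\int_0^\infty\frac{N(t)-t}{t^{\beta+1}}\,dt=\sum_{\Gamma_j\le L}\Gamma_j^{-\beta}-\frac{L^{1-\beta}}{1-\beta}+\int_L^\infty t^{-\beta}\,(dN(t)-dt),\tag{2}$$
where $L>0$ is arbitrary. Almost surely it is continuous and tends to $-\infty$ as $\beta\uparrow1$. Each $\zeta(\beta)$ is a centered $1/\beta$-stable variable without negative jumps, so (see Ref. [14])
$$\mathbb P(\zeta(\beta)>0)=\mathbb P(\zeta(\beta)\ge0)=1-\beta.\tag{3}$$

Let $\zeta_{(q)}(\beta)$ be the $\lceil qK\rceil$-th smallest value among $K$ independent copies $\zeta_1(\beta),\dots,\zeta_K(\beta)$.

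**Theorem 2.** *Fix $K\ge1$ and $q\in(0,1)$. Almost surely, $\zeta_{(q)}$ has a largest zero $\beta_*\in(1/2,1)$. As $n\to\infty$, $\mathbb P(T_q>1)\to1$ and*
$$-\frac{\log|T_q-1|}{\log n}\ \xrightarrow{\ d\ }\ \gamma(\beta_*).$$
*The limit lies strictly between $0$ and $(1-\log2)/2=0.153\ldots$, and it is smaller than any given $\varepsilon>0$ with positive probability.*

In particular, the error is not $O_{\mathbb P}(n^{-\varepsilon})$ for any $\varepsilon>0$. The case $K=1$ is the plug-in estimator.

For the proof, put $V=X^2/2$ and $\bar F(x)=\mathbb P(V>x)$. Define $u$ by $\bar F(u)=1/B$, so that $u\le\ell$ and $u\sim\ell$. Let
$$S_B(\beta)=\sum_{i\in B_1}\big\{(V_i/u)^{\beta u}-\mathbb E(V/u)^{\beta u}\big\}.$$
By (1),
$$R_k-1=\frac{(2u)^k}{Bm_k}\,S_B(k/u),\qquad\frac{(2u)^k}{Bm_k}=B^{-\gamma(k/u)+o(1)}\ \text{ uniformly in }k\le u.\tag{4}$$
Part (a) of the next lemma is the analogue for power sums of a limit theorem in Ref. [9].

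**Lemma 4.** *(a) There is a coupling under which $\mathbb E\sup_{\beta\in I}|S_B(\beta)-\zeta(\beta)|\to0$ for every compact $I\subset(1/2,1)$.*

*(b) $\displaystyle\lim_{b\uparrow1}\limsup_{B\to\infty}\mathbb P(R_k\ge1\text{ for some }k\ge bu)=0$.*

**Proof.** Put $t_B(y)=B\bar F(u+y)$ and $D_B(y)=\#\{i\in B_1:V_i>u+y\}-t_B(y)$. Then
$$S_B(\beta)=\beta\int_{-u}^\infty(1+y/u)^{\beta u-1}D_B(y)\,dy.\tag{5}$$
Since $\bar F(x)\sim e^{-x}/\sqrt{\pi x}$, we have $t_B(y)\to e^{-y}$ and $t_B(y)\le C\sqrt{1+|y|}\,e^{-y}$. The count in $D_B$ is binomial, so
$$\mathbb E|D_B(y)|\le\min\{2t_B(y),\sqrt{t_B(y)}\}\le C(1+|y|)\min\{e^{-y},e^{-y/2}\}.\tag{6}$$

(a) Realize the ordered values of $\bar F(V_i)$ as $\Gamma_j/\Gamma_{B+1}$, $j\le B$. For fixed $y$, $D_B(y)\to N(e^{-y})-e^{-y}$ almost surely. The convergence also holds in $L^1$, because the variances are bounded.

The kernel $(1+y/u)^{\beta u-1}$ tends to $e^{\beta y}$ uniformly in $\beta\in I$, and is at most $e^{(\beta-1/u)y}$ for large $B$. By (6), dominated convergence applies to (5). The substitution $t=e^{-y}$ identifies the limit with (2).

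(b) Fix $y_0>0$. With probability at least $1-e^{-y_0}-o(1)$, no $V_i$ in the block exceeds $u+y_0$. On this event, (4) and (5) show that $R_k<1$ whenever
$$\int_{-u}^{y_0}\Big(\frac{u+y}{u+y_0}\Big)^{k-1}|D_B(y)|\,dy<\int_{y_0}^\infty\Big(\frac{u+y}{u+y_0}\Big)^{k-1}t_B(y)\,dy.$$
The left side decreases in $k$ and the right side increases, so it suffices to check the real value $k=bu$.

For $b\ge3/4$ and large $B$, the left side has expectation at most $C(y_0)$ by (6). By Fatou's lemma, the right side has lower limit at least $e^{-y_0}/(1-b)$. Markov's inequality now bounds the upper limit in (b) by $e^{-y_0}+C(y_0)e^{y_0}(1-b)$. Let $b\uparrow1$ and then $y_0\to\infty$. □

**Proof of Theorem 2.** First we show that $\zeta_{(q)}$ takes positive values. For $L=1$, the last term of (2) has jumps at most $1$ and variance $1/(2\beta-1)$. Hence $\sqrt{2\beta-1}\,\zeta(\beta)\xrightarrow{d}N(0,1)$ as $\beta\downarrow1/2$. Along a fixed sequence $\beta_j\downarrow1/2$, the event
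$$\Big\{\limsup_j\ \min_{s\le K}\sqrt{2\beta_j-1}\,\zeta_s(\beta_j)\ge1\Big\}$$
therefore has positive probability. By (2), it does not depend on the points in any bounded interval, so its probability is one. Consequently, $\beta_*$ exists and
$$1/2<\beta_-:=\sup\{\beta:\zeta_{(q)}(\beta)>0\}\le\beta_*<1.$$
By (3), $\mathbb P(\beta_*>b)\ge(1-b)^K$ for $b\in(1/2,1)$. This gives the assertions about the range of $\gamma(\beta_*)$.

Next we show that $\beta_-=\beta_*$ almost surely. Condition on all points except the first of each process, and on the ratios between the $K$ first points. The first point $g$ of the first process then has a density, and every $\zeta_s(\beta)$ is strictly decreasing in $g$. Thus $g'<g$ implies $\beta_-(g')\ge\beta_*(g)$. The intervals $(\beta_-(g),\beta_*(g))$ are disjoint, so only countably many are nonempty, which proves the claim.

Now couple each block with its own Poisson process as in Lemma 4(a). Fix $b\in(1/2,1)$ and $\varepsilon>0$.

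On $\{\beta_*<b\}$, the function $\zeta_{(q)}$ has a negative maximum on $[b,b']$ for every $b'\in(b,1)$. By (4) and both parts of Lemma 4, $Q_k<1$ for all $k\ge bu$ on this event, apart from a set of vanishing probability. Lemma 2(b) controls the other orders, and we obtain
$$\mathbb P\big(\beta_*<b,\ T_q-1>B^{-\gamma(b)+\varepsilon}\big)\to0.$$

On $\{\beta_*>b\}$, the function $\zeta_{(q)}$ is bounded below by a positive number on some subinterval of $(b,1)$. For large $B$ this interval contains a point $k/u$. Using (4), Lemma 4(a), and $Q_k^{1/(2k)}-1\ge(\log Q_k)/(2k)$, we obtain
$$\mathbb P\big(\beta_*>b,\ T_q-1<B^{-\gamma(b)-\varepsilon}\big)\to0.$$
Apply these two limits on finer and finer finite grids of values $b$. Since $\gamma$ is continuous and $\log n\sim\log B$, the theorem follows. □

### 3.2. Exact Rates for a Growing Number of Blocks

For $\beta\in[0,1]$, define
$$h(\beta)=\max_{2\le p\le3}\Big\{\frac p2-1-\beta p\log\frac p2\Big\}=
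\begin{cases}\frac12-\beta\log\frac{27}8,&0\le\beta\le\beta_c,\\[2pt] 2\beta e^{1/(2\beta)-1}-1,&\beta_c\le\beta\le\frac12,\\[2pt] 0,&\frac12\le\beta\le1,\end{cases}$$
where $\beta_c=1/(2\log(3e/2))$. The function $h$ is convex and decreases strictly from $1/2$ to $0$ on $[0,1/2]$. For $0\le\theta<1/2$, let $\beta_\theta\in(0,1/2]$ solve $h(\beta_\theta)=\theta/(2-2\theta)$, and put
$$\rho(\theta)=\tfrac12-(1-\theta)\beta_\theta\log2.$$

Let $\sigma_k^2=\operatorname{Var}Y_k$, so that $c4^k\le\sigma_k^2\le4^k$ by (1). Define numbers $d_k$ and a centered Gaussian sequence $(Z_k)$ by
$$d_k=\frac{\mathbb E(Y_k-1)^3}{12k\sigma_k^2},\qquad \mathbb EZ_jZ_k=\frac{\sigma_j\sigma_k}{4jk}\arcsin\operatorname{Corr}(Y_j,Y_k).$$

**Theorem 3.** *Let $K\to\infty$ and $B\to\infty$, and write $T=T_{1/2}$.*

*(i) If $\log K/\log n\to\theta\in[0,1/2)$, then $\mathbb P(T>1)\to1$ and $|T-1|=n^{-\rho(\theta)+o_{\mathbb P}(1)}$.*

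*(ii) If $K/\sqrt n\to0$, then $\sqrt n\,(T-1)\to+\infty$ in probability.*

*(iii) If $K/\sqrt n\to\tau\in(0,\infty)$, then $\sqrt n\,(T-1)\xrightarrow{d}\sup_k(Z_k-\tau d_k)$, which is almost surely finite.*

*(iv) If $K/\sqrt n\to\infty$, then $(n/K)(T-1)\to-1/3$ in probability.*

An order stops contributing once skewness pushes $\mathbb P(R_k>1)$ below $1/2$ by more than $K^{-1/2}$. We must measure this gap also where Edgeworth expansions fail. For this we use generalized gamma convolutions. These are the laws with
$$\log\mathbb Ee^{itS}=iat-\int\log(1-itv)\,U(dv)$$
for some $a\ge0$ and some measure $U$ on $(0,\infty)$. Every power of order at least one of a gamma variable has such a law (see Chapter 5 of Ref. [15]). Hence so do $Y_k$ and $BR_k$.

If $\mathbb ES<\infty$, then $\mathbb Ee^{it(S-\mathbb ES)}=e^{-A(t)-iH(t)}$, where
$$A(t)=\tfrac12\int\log(1+t^2v^2)\,U(dv),\qquad H(t)=\int(tv-\arctan tv)\,U(dv).$$
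For positive Gaussian quadratic forms, the median is known not to exceed the mean (see Ref. [16]). We need a quantitative inequality of this kind.

**Lemma 5.** *Let $S$ be a nonconstant generalized gamma convolution with finite mean. If $t_0>0$, $A(t_0)\le1$ and $H(t_0)\le1$, then*
$$\mathbb P(S>\mathbb ES)\le\frac12-\frac{H(t_0)}{200}.$$

**Proof.** Both $A$ and $H'$ increase, so $\omega=e^{-A}/H'$ decreases. The identity $x-\arctan x=\int_0^xy^2(1+y^2)^{-1}dy$ gives $H\le tH'\le3H$. Fourier inversion and integration by parts yield
$$\pi\Big(\frac12-\mathbb P(S>\mathbb ES)\Big)=\int_0^\infty\frac{e^{-A}\sin H}{t}\,dt=\int_0^\infty\frac\omega t\,d(1-\cos H)\ge\int_0^\infty(1-\cos H)\frac{\omega}{t^2}\,dt.$$
The boundary terms vanish, since $(1-\cos H)\omega/t\le H/2$ near zero and $\omega/t\to0$ at infinity. Moreover, $\omega/t^2\ge e^{-A}H'/(9H^2)$. The last integral, restricted to $[0,t_0]$, is therefore at least $(1-\cos1)H(t_0)/(9e)$. □

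**Lemma 6.** *Let $W_k=\sqrt B(R_k-1)/\sigma_k$, and let $\Phi$ be the standard normal distribution function. For all sufficiently large $B$ and all $1\le k\le\ell$,*
$$\sup_x|\mathbb P(W_k\le x)-\Phi(x)|\le CB^{-h(k/\ell)},\tag{7}$$
$$\mathbb P(R_k>1)\le\tfrac12-ck^{-1/2}B^{-h(k/\ell)}.\tag{8}$$

**Proof.** For $p\in[2,3]$, the Berry–Esseen inequality (see Chapter 5 of Ref. [13]) bounds the left side of (7) by an absolute constant times the Lyapunov ratio
$$B^{1-p/2}\sigma_k^{-p}\,\mathbb E|Y_k-1|^p\le CB^{1-p/2}(p/2)^{kp}.\tag{9}$$
Here we used Lemma 2(a). Optimizing over $p$ gives (7).

For (8), put $\beta=k/\ell$, $r=\min\{2,1/\beta\}$, and $t_0=B^{-1/r}r^{-k}/20$. Let $\psi$ be the characteristic function of $Y_k-1$. For $0\le t\le t_0$,
$$|\psi(t)-1|\le2t^r\,\mathbb E|Y_k-1|^r\le10\,t_0^rr^{kr}\le\frac1{2B}.$$
For $S=BR_k$ we have $\psi=e^{-(A+iH)/B}$. Hence $A(t_0),H(t_0)\le1$, and Lemma 5 applies. With $\chi(x)=x-\sin x$,
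$$H(t_0)\ge-B\operatorname{Im}\psi(t_0)=B\,\mathbb E\chi\big(t_0(Y_k-1)\big).\tag{10}$$

In the three ranges that define $h$, choose respectively $p=3$, $p=2e^{1/(2\beta)-1}$, and $p=1/\beta$. In each range, direct substitution gives
$$1\le p\le3,\qquad t_0(ep)^k\le\tfrac1{20},\qquad Be^{-pk}\big(20\,t_0(ep)^k\big)^3=B^{-h(\beta)}.$$
The event $\{pk\le V\le pk+1\}$ has probability at least $ck^{-1/2}e^{-pk}$. On it, $c(ep)^k\le Y_k-1\le e(ep)^k$ by (1). Since $\chi(x)\ge x^3/7$ on $[0,1]$, this event contributes at least $ck^{-1/2}B^{-h(\beta)}$ to the right side of (10).

The only negative contribution comes from $\{Y_k<1\}$, and its size is at most $Bt_0^3/6$. Its ratio to the preceding bound is at most $C\sqrt k\,(e^{p-3}p^{-3})^k\le C\sqrt k\,e^{-2k}$. This proves (8) for all $k$ above an absolute constant.

For each of the finitely many remaining $k$, the right side of (10) is asymptotic to $Bt_0^3\,\mathbb E(Y_k-1)^3/6$. This is a positive multiple of $B^{-1/2}$, because the third cumulant of a generalized gamma convolution is $2\int v^3U(dv)>0$. So (8) holds for these $k$ as well. □

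**Proof of Theorem 3.** *Step 1: finitely many orders.* Let $k_1,\dots,k_J$ be orders, possibly depending on $n$. Suppose that $(W_{k_j})_j\xrightarrow{d}N(0,\Sigma)$, where $\Sigma$ has unit diagonal, and that for every $x$,
$$\sqrt K\Big(\mathbb P\big(W_{k_j}\le x/\sqrt K\big)-\frac12\Big)\to\frac{x+\mu_j}{\sqrt{2\pi}}.$$
The event $\sqrt n(Q_{k_j}-1)/\sigma_{k_j}\le x_j$ says that at least $\lceil K/2\rceil$ blocks have $W_{k_j}\le x_j/\sqrt K$. By Sheppard's formula, the covariances of these indicators tend to $\arcsin(\Sigma_{ij})/(2\pi)$. The central limit theorem for the counts gives
$$\big(\sqrt n\,(Q_{k_j}-1)/\sigma_{k_j}\big)_j\xrightarrow{d}N\big(-\mu,(\arcsin\Sigma_{ij})_{i,j}\big).\tag{11}$$

*Step 2: the lower bound in (i), and (ii).* By (1) and Pinsker's inequality,
$$0\le\operatorname{Corr}(Y_j,Y_k)\le C\frac{(j+k)^{j+k}}{(2j)^j(2k)^k}\le C\exp\Big(-\frac{(j-k)^2}{2(j+k)}\Big).$$
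In case (i), $K=B^{2h(\beta_\theta)+o(1)}$. Fix $0<b_1<\dots<b_J<\beta_\theta$ and let $k_j=\lfloor b_j\ell\rfloor$. The correlations between these orders tend to zero, and the optimized ratios (9) are $o(K^{-1/2})$. By Lindeberg's theorem and (7), the limit (11) holds with $\Sigma$ the identity and $\mu=0$.

Since $\Phi(\sqrt{2/\pi})<0.8$, with probability at least $1-0.8^J-o(1)$ some $j$ has $Q_{k_j}\ge1+\sigma_{k_j}/\sqrt n$. On that event,
$$\sqrt n\,(T-1)\ge c\min_j2^{k_j}/k_j.\tag{12}$$
Taking $b_1$ near $\beta_\theta$ and $J$ large proves the lower bound in (i).

For (ii), take $k_j=jk$, where $k\to\infty$ so slowly that $\sqrt{K/B}\,(27/8)^{Jk}\to0$. The same argument gives (12), whose right side now tends to infinity.

*Step 3: the upper bound in (i).* Suppose first that $\theta>0$, and fix $b\in(\beta_\theta,1/2)$. Then $KB^{-2h(b)}$ grows like a positive power of $B$. We apply Lemma 3 as follows:

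- to $\{k>\ell\}$, with threshold $1$, using Lemma 4(b);
- to each $k\in[b\ell,\ell]$, with threshold $1$, using (8);
- to each $k<b\ell$, using $\mathbb P(W_k>C'B^{-h(b)})\le\frac12-B^{-h(b)}$, which follows from (7) for a large constant $C'$.

With probability tending to one, $T-1\le C'B^{\,b\log2-1/2-h(b)}$. As $b\downarrow\beta_\theta$, the exponent of this bound in base $n$ tends to $-\rho(\theta)$.

Now let $\theta=0$, so that $\rho(0)=\gamma(1/2)$, and fix $b\in(1/2,1)$. By Lemma 4(b), choose $b'\in(b,1)$ such that $\mathbb P(R_k>1\text{ for some }k\ge b'u)\le1/4$ for large $B$. By (3) and the continuity of $\zeta$, finitely many compact intervals $I\subset(1/2,1)$ with $\mathbb P(\sup_I\zeta\ge0)<1/2$ cover $[b,b']$. By Lemma 4(a), each satisfies $\limsup_B\mathbb P(\sup_IS_B\ge0)<1/2$.

Apply Lemma 3 with threshold $1$ to these finitely many sets of orders. Apply it also to $\{k\le b\ell\}$ with threshold $1+64\ell B^{-\gamma(b)}$, using Lemma 2(b). We get $T-1\le64\ell B^{-\gamma(b)}$ with probability tending to one. Let $b\downarrow1/2$.

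*Step 4: (iii) and (iv).* Here $K/B=K^2/n$ is bounded away from zero. Put $G_k=B(Q_k^{1/(2k)}-1)$, so that $B(T-1)=\sup_kG_k$.

Convexity gives $h(\beta)\le(1-\beta)/2$. Thus (8) implies $\mathbb P(R_k>1)\le\frac12-ck/\sqrt B$ for $k\le\ell$. Fix $L>0$. By Pinsker's inequality, dividing a Gaussian block by $1-L/B$ changes its law by at most $CL/\sqrt B$ in total variation, for large $B$. Hence
$$\mathbb P\big(R_k>(1-L/B)^{2k}\big)\le\frac12-\frac{ck-CL}{\sqrt B},\qquad k\le\ell.$$
The same comparison and Lemma 4(b) show that $\mathbb P(R_k>(1-L/B)^{2k}\text{ for some }k>\ell)\to0$. By Lemma 3, for $k_0$ large in terms of $L$,
$$\mathbb P\Big(\sup_{k>k_0}G_k>-L\Big)\le\sum_{k>k_0}e^{-ck^2K/B}+o(1).\tag{13}$$

For fixed $k$, the Edgeworth expansion for non-lattice laws (see Ref. [13]) gives, uniformly in $x$,
$$\mathbb P(W_k\le x)=\Phi(x)+\frac{\mathbb E(Y_k-1)^3}{6\sigma_k^3\sqrt B}(1-x^2)\Phi'(x)+o(B^{-1/2}).$$
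In case (iii), (11) then shows that $(G_k)_{k\le k_0}\xrightarrow{d}(Z_k/\tau-d_k)_{k\le k_0}$. In case (iv), the expansion and Hoeffding's inequality show that $G_k\to-d_k$ in probability.

In both cases $G_1$ is tight. By (13), the probability that $\sup_kG_k\ne\max_{k\le k_0}G_k$ is therefore asymptotically as small as we wish when $k_0$ is large. So $\sup_kG_k$ is tight and converges in law to the supremum of the limits. This proves (iii).

For (iv), it remains to show that $\inf_kd_k=1/3$. The measure $U$ of $Y_k$ satisfies $\int v\,dU\le1$, $\int v^2dU=\sigma_k^2$, and $2\int v^3dU=\mathbb E(Y_k-1)^3$. The Cauchy–Schwarz inequality gives $d_k\ge\sigma_k^2/(6k)$. Since $\operatorname{Cov}(Y_k,X^2)=2k$, we have $\sigma_k^2\ge2k^2$. Thus $d_k\ge k/3$, while $d_1=1/3$. □

**Remark 2.** *For Gaussian data and $B\to\infty$, the untruncated MoM estimator is root-$n$ consistent if and only if $K$ is of order $\sqrt n$. The choice $K\approx\log n$ gives only the exponent $\rho(0)=0.153\ldots$. For $0.119\le\theta<1/2$,*
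$$\rho(\theta)=\frac12-\Big(\frac12-\theta\Big)\frac{\log2}{\log(27/8)},$$
*and for $1/2<\theta<1$ the exponent is $1-\theta$.*

**Remark 3.** *In these proofs, with probability tending to one, no order above $\log B$ attains the supremum. Hence Theorems 2 and 3 also describe the truncated estimator of Refs. [4,5] for every cut-off $\kappa_n\ge\log B$.*

## 4. Concentration for the Untruncated Estimator with Distribution-Free Outliers

Theorem 1 suggests using the lower quartile when the law is unknown. This choice also tolerates contamination.

**Theorem 4.** *Suppose that*

*(H.1) the data come from an i.i.d. sample with law in $\mathcal P$, in which at most $n_{\mathcal O}$ values have been replaced arbitrarily;*

*(H.2) $K\ge20\,n_{\mathcal O}$ and $B\ge2$.*

*Then, with probability at least $1-12\lceil\log B\rceil e^{-K/110}$,*
$$\sup_{k\ge1}\Big[\Big(\frac{a_k}{\|X\|_G}\Big)^{2k}-\frac{3\cdot2^k}{\sqrt B}\Big]_+^{1/(2k)}\le\frac{T_{1/4}}{\|X\|_G}\le1+\frac1{2B}.$$
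*If the law lies in $\mathcal P_\kappa$ and $B\ge36\cdot4^\kappa$, then on the same event*
$$\Big|\frac{T_{1/4}}{\|X\|_G}-1\Big|\le\frac{3\cdot2^\kappa}{\kappa}\sqrt{\frac Kn}.\tag{14}$$

The estimator does not use $\kappa$. The next theorem shows that the dependence on $\kappa$ in (14) cannot be improved, even by an estimator that knows it.

**Theorem 5.** *Let $\kappa\ge1$ be an integer and let $n\ge e^{2\kappa}$. Every estimator $\widehat T$ based on $n$ uncontaminated observations satisfies*
$$\sup_{\mathcal P_\kappa}\mathbb P\Big(\Big|\frac{\widehat T}{\|X\|_G}-1\Big|\ge\frac{c\,2^\kappa}{\kappa\sqrt n}\Big)\ge\frac14.$$

**Remark 4.** *For clean data and a fixed confidence level, take $K$ of order $\log\log n$. For large $n$, $T_{1/4}$ is then minimax optimal up to a factor of order $\sqrt{\log\log n}$, simultaneously for all $\kappa\le\frac12\log n$. By Theorem 2, a bounded $K$ does not suffice even on $\mathcal P_1$.*

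**Proof of Theorem 4.** Scale so that $\|X\|_G=1$. Let $R_{s,k}$ refer to the sample before contamination and $Q_k$ to the observed sample. At most $K/20$ blocks differ.

If $Q_k>1+1/B$, then fewer than $K/4+K/20=0.3K$ blocks have $R_{s,k}\le1+1/B$. Use the same $11\lceil\ell\rceil$ sets of orders as in the proof of Theorem 1(i). Each contributes a failure probability of at most $e^{-2K(1/e-0.3)^2}\le e^{-K/110}$. This proves the upper bound.

The lower bound is deterministic and has only finitely many nonzero terms, so fix an order $k$ that attains it. Put $z=\mathbb ER_k-3\cdot2^k/\sqrt B$. Cantelli's inequality and Lemma 2(a) give $\mathbb P(R_k<z)\le1/10$. If $Q_k<z$, then at least $K/5$ blocks have $R_{s,k}<z$. This has probability at most $e^{-K/50}$.

Finally, (14) follows from $(1-x)^{1/(2k)}\ge1-x/k$ for $0\le x\le1/2$, and from the monotonicity of $2^k/k$ on the positive integers. □

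**Proof of Theorem 5.** Put $\pi_j=m_j/(2j)^j=c_je^{-j}$ and
$$w_j(k)=\frac{\pi_j(2j)^k}{m_k}=\frac{c_j}{c_k}\,e^{-j\gamma(k/j)}.$$
We have $w_j(j)=1$ and $w_j(k+1)/w_j(k)=2j/(2k+1)$. Hence $w_j(k)\le1-1/(2j+1)$ for $k\ne j$.

For $k\le3\kappa/2$, we have $w_{2\kappa}(k)\le Ce^{-2\kappa\gamma(3/4)}\le C/(2\kappa+1)$. For $k>3\kappa/2$,
$$1-w_\kappa(k)\ge\max\Big\{\frac1{2\kappa+1},\,1-Ce^{-\kappa\gamma(3/2)}\Big\}\ge c.$$
So there is an absolute $\alpha_0\in(0,1]$ such that $w_\kappa(k)+\alpha_0w_{2\kappa}(k)\le1$ for all $k\ne\kappa$.

For $0\le\alpha\le\alpha_0$, let $P_\alpha$ be the symmetric law under which $X^2$ equals $2\kappa$ with probability $\pi_\kappa$, equals $4\kappa$ with probability $\alpha\pi_{2\kappa}$, and is zero otherwise. The mass at zero is at least $5/16$. Since $\mathbb EY_k=w_\kappa(k)+\alpha w_{2\kappa}(k)$, we have $P_\alpha\in\mathcal P_\kappa$ and
$$\|X\|_G=\big(1+\alpha w_{2\kappa}(\kappa)\big)^{1/(2\kappa)}\in[1,\sqrt2],\qquad w_{2\kappa}(\kappa)\ge c(2/e)^\kappa.$$

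Take $\alpha_1=\alpha_0-\delta e^\kappa/\sqrt n$, with a small absolute $\delta\in(0,\alpha_0]$. Then $\chi^2(P_{\alpha_1},P_{\alpha_0})\le C\delta^2/n$, so the laws of the two samples are within $1/2$ in total variation. The two norms differ by at least $c\,\delta\,2^\kappa/(\kappa\sqrt n)$. Le Cam's two-point inequality completes the proof. □

## 5. Conclusions

The cut-off in the MoM estimator of the intrinsic moment norm is not needed for consistency. Without it, however, the rate depends strongly on the number of blocks and on the quantile level. For Gaussian data, a fixed number of blocks gives a random exponent, and the median needs about $\sqrt n$ blocks to reach the root-$n$ rate. For general laws, the worst-case overshoot is logarithmic above the level $1/e$, while the lower quartile adapts to the unknown maximizing order. We have not treated the boundary level $q=1/e$ or found the law of $\beta_*$ in closed form. It would also be natural to look for a random exponent in the plug-in estimator of the variance proxy discussed in Ref. [6].
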